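# WHEN DOES INERTIA CHANGE THE STRONG CONVERGENCE OF THE APPROXIMATE PROXIMAL METHOD?

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask whether the approximate inertial proximal method of Moudafi and Elisabeth converges strongly, from all starting points and starting indices, for the same maximal monotone operators as the proximal method with the same stepsizes. The space is infinite-dimensional, the stepsizes are bounded away from zero, the usual summability conditions hold, and the inertial parameters have supremum below 1/3. The answer is yes if the sum of the squared stepsizes is a doubling function of the elapsed time. Otherwise, every inertia bounded away from zero destroys strong convergence for one Lipschitz operator and creates it for another. This follows from a complete classification: two choices of parameters give strong convergence on classes of operators that are either equal or incomparable, and an explicit invariant decides which. For subdifferentials, such inertia never changes the class.

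**AMS Subject Classification:** 47H05, 47J25, 90C25

**Key Words:** monotone operators, enlargements, inertial proximal method, strong convergence, asymptotic equivalence, doubling condition

## 1. Introduction and Preliminaries

This paper concerns the approximation in norm of a solution of

$$0\in Tx, \tag{1.1}$$

where $T$ is maximal monotone on a real Hilbert space $\mathcal H$ and $S:=T^{-1}(0)$ is always assumed nonempty. The proximal method iterates the resolvents $J^T_{\lambda_k}=(\mathrm{Id}+\lambda_kT)^{-1}$. Throughout, all stepsizes are bounded below by a fixed $\underline\lambda\in\,]0,1]$. The method then converges weakly to a solution (Rockafellar [19]), but not always strongly (Güler [14]).

Alvarez and Attouch [1] added an inertial term. Moudafi and Elisabeth [16] then allowed errors, measured by the enlargement of [10],

$$T^\varepsilon(x)=\{v:\ \langle v-w,x-y\rangle\ge-\varepsilon\ \text{ for all } y \text{ and } w\in Ty\}.$$

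Their method reads

$$0\in x_{k+1}-x_k-\alpha_k(x_k-x_{k-1})+\lambda_kT^{\varepsilon_k}(x_{k+1}), \tag{1.2}$$

with $\alpha_k\ge0$ and $\bar\alpha:=\sup\alpha_k<1$. They proved weak convergence to a solution under

$$\sum\lambda_k\varepsilon_k<+\infty,\qquad\sum\alpha_k|x_k-x_{k-1}|^2<+\infty. \tag{1.3}$$

They also adapted to (1.2) two strong convergence theorems of [19], one of which allows $\lambda_k\uparrow+\infty$. It is natural to ask whether a general law lies behind this. *Does (1.2) converge strongly for the same operators as the proximal method?*

Later work on inexact inertial methods, such as [3, 7], gives weak convergence and complexity bounds. The failure of strong convergence for FISTA is shown in [12]. Closest to our question are the comparisons of the proximal method with the semigroup generated by $T$. They are due to Passty [17] and Sugimoto and Koizumi [20] for stepsizes in $\ell^2\setminus\ell^1$, and to Güler [14] for subdifferentials; see also [2, 11, 18]. These give sufficient conditions, and they cover neither inertia nor general operators with nonvanishing stepsizes.

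We call a *run* any sequence satisfying (1.3) and, from some index on, (1.2). A run is *exact* if $\varepsilon_k\equiv0$. For stepsizes $\mu=\{\mu_k\}_{k\ge1}$, a *$\mu$-orbit* is a sequence with $u_{k+1}=J^T_{\mu_k}u_k$ from some index on. Let $\mathcal S(\lambda,\alpha)$ be the class of operators for which all runs converge strongly, and $\mathcal S(\mu)$ the class for which all $\mu$-orbits do.

To $\mu$ we attach the *nodes* $t_k=\sum_{j<k}\mu_j$, the intervals $I_k=[t_k,t_{k+1}[$, and the quantities

$$\|g\|_\mu^2=\sum_k\Big(\int_{I_k}g\Big)^2,\qquad Q_\mu(t)=\|\mathbf 1_{[0,t[}\|_\mu^2=\sum_k|I_k\cap[0,t]|^2 .$$

A *profile* is a nonincreasing function $g:[0,+\infty[\,\to[0,+\infty[$, normalized to be constant on $[0,\underline\lambda[$. We write $\mathcal D(\mu)$ for the set of profiles with $\|g\|_\mu<+\infty$.

For $\bar\alpha<1/3$ and $\dim\mathcal H=\infty$, we show that $\mathcal D(\mu)$, computed for suitable effective stepsizes $\mu$, is a complete invariant of $\mathcal S(\lambda,\alpha)$. If moreover $\inf\alpha_k>0$, it follows that $\mathcal S(\lambda,\alpha)=\mathcal S(\lambda)$ exactly when

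$$\sup_{t>0}\ Q_\lambda(2t)/Q_\lambda(t)<+\infty. \tag{1.4}$$

Let us recall some standard facts. For $p\in S$, an orbit satisfies

$$|u_{k+1}-p|^2+|u_{k+1}-u_k|^2\le|u_k-p|^2. \tag{1.5}$$

Hence it either converges strongly or stays at a positive distance from $S$. The vector $v_k=(u_k-u_{k+1})/\mu_k\in Tu_{k+1}$ satisfies $|v_k|\le|w|$ for all $w\in Tu_k$, so $|v_k|$ is nonincreasing.

Let $X$ be the piecewise affine curve with $X(t_k)=u_k$. On $I_k$, put $v=-X'=v_k$ and $h(t)=t_{k+1}-t$, so that $v\in T(X-hv)$. Suppose that $Y$ is locally Lipschitz and that $w:=-Y'\in T^{\varepsilon(t)}(Y-\tilde hw)$ with $\tilde h(t)\ge0$. Then, almost everywhere,

$$\frac12\frac{d}{dt}|X-Y|^2\le\varepsilon-\langle v-w,hv-\tilde hw\rangle\le\varepsilon-h|v|^2+(h+\tilde h)|v||w|. \tag{1.6}$$

In Section 2 we reduce (1.2) to an exact proximal method, prove the classification and derive criterion (1.4). Section 3 treats convex minimization and gives examples.

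## 2. The Main Results

### 2.1. A Reduction to the Proximal Method

Following Attouch and Cabot [4], we use the weights $s_k=\sum_{l\ge k}\alpha_k\cdots\alpha_l$. They satisfy $s_k=\alpha_k(1+s_{k+1})$ and $s_k\le s:=\bar\alpha/(1-\bar\alpha)$. The *effective stepsizes* of $(\lambda,\alpha)$ are

$$\mu_k=(1+s_{k+1})\lambda_k .$$

**Theorem 2.1.** *If $\bar\alpha<1$, then $\mathcal S(\mu)\subset\mathcal S(\lambda,\alpha)$. If $\bar\alpha<1/3$, the two classes are equal.*

*Proof.* Let $\{x_k\}$ satisfy (1.2), and set $d_k=x_k-x_{k-1}$ and $z_k=x_k+s_kd_k$. Then

$$z_{k+1}-z_k=(1+s_{k+1})(d_{k+1}-\alpha_kd_k)\in-\mu_kT^{\varepsilon_k}(x_{k+1}).$$

Let $\{u_k\}$ be a $\mu$-orbit, $q_k=u_{k+1}-u_k$ and $\Delta_k=z_{k+1}-z_k-q_k$. The definition of the enlargement gives $\langle\Delta_k,x_{k+1}-u_{k+1}\rangle\le\mu_k\varepsilon_k$. Therefore

$$\begin{aligned}|z_{k+1}-u_{k+1}|^2-|z_k-u_k|^2&=2\langle\Delta_k,z_{k+1}-u_{k+1}\rangle-|\Delta_k|^2\\&\le2\mu_k\varepsilon_k+2\langle\Delta_k,s_{k+1}d_{k+1}\rangle-|\Delta_k|^2\\&=2\mu_k\varepsilon_k+|s_{k+1}d_{k+1}|^2-|d_{k+1}-s_kd_k-q_k|^2.\end{aligned} \tag{2.7}$$

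For a run, $\sum\mu_k\varepsilon_k$ and $\sum|s_kd_k|^2$ are finite, because $\mu_k\le(1+s)\lambda_k$ and $s_k\le(1+s)\alpha_k$. So the orbit started at $u_m=z_m$ satisfies $\sup_{k\ge m}|x_k-u_k|\to0$ as $m\to\infty$. If all these orbits converge strongly, then $\{x_k\}$ is a Cauchy sequence. This proves the inclusion.

Now let $\bar\alpha<1/3$, that is $s<1/2$. Given an orbit, start (1.2) at $x_{m-1}=x_m=u_m$ with $\varepsilon_k\equiv0$. Put $D_n^2=\sum_{k=m}^n|d_k|^2$ and $V_m^2=\sum_{k\ge m}|q_k|^2$. Summing (2.7), we get

$$|z_n-u_n|^2+\sum_{k=m}^{n-1}|d_{k+1}-s_kd_k-q_k|^2\le s^2D_n^2. \tag{2.8}$$

Minkowski's inequality yields $D_n\le2sD_n+V_m$. Thus $\{x_k\}$ is a run, and

$$|x_n-u_n|\le2sD_n\le\frac{2\bar\alpha}{1-3\bar\alpha}V_m. \tag{2.9}$$

By (1.5), $V_m\to0$. If the orbit stays at a positive distance from $S$, so does the run when $m$ is large. □

### 2.2. Profiles and Gates

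In this subsection $\mu$ and $\nu$ are two sequences of stepsizes. We denote by $\theta_g(y)$ the length of the interval $\{g>y\}$.

**Lemma 2.1.**

1. *Every profile satisfies*

$$\int_0^\infty g^2\le\frac2{\underline\lambda}\|g\|_\mu^2,\qquad\int_0^\infty2y\,Q_\mu(\theta_g(y))\,dy\le\|g\|_\mu^2. \tag{2.10}$$

2. *If $\mathcal D(\mu)\subset\mathcal D(\nu)$, there is $C$ such that $\|g\|_\nu\le C\|g\|_\mu$ for all profiles.*

3. *If $\mathcal D(\mu)\not\subset\mathcal D(\nu)$, then for every $\epsilon>0$ there are a compactly supported profile $g$ and a bounded interval $A$ such that*

$$\|g\|_\mu\le\epsilon,\quad\|g\|_\nu\le2,\quad\int_Ag=1,\quad\int_A\phi\le\|\phi\|_\nu\ \text{ for every profile }\phi.$$

*Proof.* 1. Put $\ell_k=\int_{I_k}g$ and $\ell_0=\ell_1$. On $I_k$ we have $g\le\ell_{k-1}/\underline\lambda$, which gives the first inequality. The function $m(y)=|I_k\cap\{g>y\}|$ is nonincreasing, so

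$$\int_0^\infty2y\,m(y)^2dy\le\int_0^\infty2m(y)\Big(\int_0^ym\Big)dy=\ell_k^2.$$

Summing over $k$ gives the second.

2. Otherwise there are profiles with $\|g_n\|_\mu\le2^{-n}$ and $\|g_n\|_\nu\ge n$. Since $g_n\le2^{-n}/\underline\lambda$, their sum is a profile, and it lies in $\mathcal D(\mu)\setminus\mathcal D(\nu)$.

3. Suppose first that $Q_\nu/Q_\mu$ is unbounded. Choose $g=c\mathbf 1_{[0,\theta[}$ with $\theta>\underline\lambda$, $\|g\|_\nu=2$ and $\|g\|_\mu\le\epsilon$. Then $c\theta\ge2$, and we take $A=[\theta-1/c,\theta[$. Every profile satisfies $\phi\ge c\int_A\phi$ on $[0,\theta-1/c]$. Hence

$$\|\phi\|_\nu\ge\big(\|g\|_\nu-\|c\mathbf 1_A\|_\nu\big)\int_A\phi\ge\int_A\phi.$$

Suppose next that $Q_\nu\le CQ_\mu$. We claim that $\int_Ag/\|g\|_\mu$ is unbounded as $A$ ranges over the intervals of $\nu$ and $g$ over $\mathcal D(\mu)\setminus\{0\}$. Assume it is at most $C'$. For $g\in\mathcal D(\mu)$ and $A=[a,b[$, the function

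$$g_A=\min\{g,g(a)\}-\min\{g,g(b)\}$$

is a profile, $g=g(b)+g_A$ on $A$, and $\sum_Ag_A\le g$. As the $g_A$ are nonnegative,

$$\sum_A\Big(\int_Ag_A\Big)^2\le C'^2\sum_A\|g_A\|_\mu^2\le C'^2\|g\|_\mu^2.$$

Moreover, $g(b)>y$ implies $b\le\theta_g(y)$. So (2.10) gives

$$\sum_A|A|^2g(b)^2\le\int_0^\infty2y\,Q_\nu(\theta_g(y))\,dy\le C\|g\|_\mu^2.$$

Thus $\mathcal D(\mu)\subset\mathcal D(\nu)$, a contradiction.

By the claim, there are an interval $A=[a,b[$ of $\nu$ and a profile $g$ with $\int_Ag=1$ and $\|g\|_\mu\le\min\{\epsilon,C^{-1/2}\}$. Replace $g$ by $\min\{g,g(a)\}\mathbf 1_{[0,b[}$. Then $\|g\|_\nu^2=1+g(a)^2Q_\nu(a)\le2$, and the other properties are immediate. □

Let $E$ be a finite-dimensional Euclidean space with two orthonormal vectors, the *input* $e$ and the *output* $e'$. Put $K=\mathbb R_+e'$. A *gate* is a monotone Lipschitz map $G:E\to E$ such that:

- $G=0$ on $K$, and $\langle Gx,x\rangle>0$ outside $K$;
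- the resolvents of $G$ preserve the half-space $\{\langle x,e\rangle\ge0\}$.

The $\mu$-orbit of $G$ started at $u_1=re$, $r\ge0$, converges to a point $R_\mu(r)e'$ with $0\le R_\mu(r)\le r$. The simplest gate is the *sink* $\epsilon(\mathrm{Id}-P_K)$, where $P_K$ is the projection onto $K$. For every real $r$, its orbits from $re$ tend to $0$ along the segment $[0,re]$.

The next gates move a point along a spherical curve at decreasing speed. Prescribing a motion and then extending the map is an idea of Genel and Lindenstrauss [13]. Our curve is a finite-dimensional version of the Gaussian curve used in [6, 12].

**Lemma 2.2.** *Let $0<\epsilon\le1/20$ and $\kappa=(1-10^{-4})^{1/2}$.*

1. *There is an $\epsilon$-Lipschitz gate, called a wire, with $R_\mu(r)\ge(1-\epsilon)r$ and $R_\nu(r)\ge(1-\epsilon)r$ for all $r\ge0$.*

2. *If $\mathcal D(\mu)\not\subset\mathcal D(\nu)$, there is an $\epsilon$-Lipschitz gate, called a switch, with $R_\mu(r)\ge(1-\epsilon)r$ and $R_\nu(r)\le\kappa r$ for all $r\ge0$.*

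*Proof.* The integrals of $\theta^{-1}\mathbf 1_{[0,\theta[}$ over the intervals of $\mu$ and of $\nu$ form a vector of $\ell^2\times\ell^2$ which tends weakly to zero as $\theta\to\infty$. By Mazur's lemma, there are compactly supported profiles with any prescribed positive integral and with both norms arbitrarily small.

For the wire, let $g$ be such a profile, with integral $\pi/2$. For the switch, add such a profile to the one given by Lemma 2.1(3). In both cases we arrange that

$$\int g=L:=\tfrac\pi2\sqrt N$$

for an integer $N\ge1$. Put $\delta=2/\epsilon$. By (2.10) we may also require

$$\|g\|_\mu^2\le\epsilon^2/2,\qquad\delta\int g^2\le\epsilon^2/2 .$$

For the wire we require $\|g\|_\nu^2\le\epsilon^2/2$ as well. For the switch we have $\|g\|_\nu\le3$ and $\int_Ag\ge1$.

In $E=(\mathbb R^2)^{\otimes N}$ consider the unit-speed curve

$$\Gamma(\tau)=\big(\cos(\tau/\sqrt N),\sin(\tau/\sqrt N)\big)^{\otimes N},\qquad0\le\tau\le L.$$

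We have $\langle\Gamma(\tau),\Gamma(\tau')\rangle=\gamma(\tau'-\tau)$, where $\gamma(\tau)=\cos^N(\tau/\sqrt N)$ decreases from $1$ to $0$ on $[0,L]$. Set $e=\Gamma(0)$, $e'=\Gamma(L)$ and $\tau(t)=\int_0^tg$. The pairs

$$\big(r\Gamma(\tau(t)),\,-rg(t)\Gamma'(\tau(t))\big),\qquad r,t\ge0,$$

form a monotone set. Indeed, since $\Gamma\perp\Gamma'$, the monotonicity product for parameters $(r,t)$ and $(r',t')$ with $t\le t'$ equals

$$rr'\,\big(g(t')-g(t)\big)\,\gamma'\big(\tau(t')-\tau(t)\big)\ge0.$$

Every monotone set has a maximal monotone extension whose domain lies in the closed convex hull of the original domain [8, Chapter II]. Let $M$ be such an extension. Its domain lies in $\{\langle x,e\rangle\ge0\}$, and $K\subset M^{-1}(0)$.

Let $g$ vanish outside $[0,\theta]$, put $\eta=\min\{\epsilon/2,\epsilon^2/(4\theta)\}$, and define

$$G=M_\delta+\eta(\mathrm{Id}-P_K),\qquad M_\delta=(\mathrm{Id}-J^M_\delta)/\delta.$$

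This map is monotone and $\epsilon$-Lipschitz. It vanishes on $K$, and $\langle Gx,x\rangle\ge\eta\operatorname{dist}(x,K)^2$. If $y$ is the image of $x$ under a resolvent of $G$, then $y$ is a convex combination of $x$, $J^M_\delta y$ and $P_Ky$. So $G$ is a gate.

Fix $r>0$, and let $Y(t)=r\Gamma(\tau(t))$ and $w=-Y'$, so that $|w|=rg$. Since $M_\delta x\in M(x-\delta M_\delta x)$,

$$\langle M_\delta x-w,x-Y\rangle\ge\delta\langle M_\delta x-w,M_\delta x\rangle\ge-\delta|w|^2/4.$$

By convexity of the squared distance, $\langle x-P_Kx,x-Y\rangle\ge-\frac12\operatorname{dist}(Y,K)^2$. Also $Y(t)=re'$ for $t\ge\theta$. Hence $w\in G^{\varepsilon(t)}(Y)$ with $2\int\varepsilon\le\epsilon^2r^2/2$.

Apply (1.6), with $\tilde h=0$, to the $\mu$-orbit from $re$. Write $p_k=|u_{k+1}-u_k|$. On $I_k$ we have $h|v|\le p_k$, and $\int_{I_k}h|v|^2=p_k^2/2$. Thus

$$|X(t_n)-Y(t_n)|^2\le\frac{\epsilon^2r^2}2+\sum_{k<n}\Big(2rp_k\int_{I_k}g-p_k^2\Big)\le\frac{\epsilon^2r^2}2+r^2\|g\|_\mu^2\le\epsilon^2r^2.$$

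This gives $R_\mu(r)\ge(1-\epsilon)r$. For the wire, the same argument applies to $\nu$.

For the switch, let $X$ now interpolate the $\nu$-orbit from $re$. Its speed $|v|$ is a profile, and $V:=\||v|\|_\nu$ satisfies $R_\nu(r)^2\le r^2-V^2$ by (1.5). It suffices to show that $V\ge r/100$. If not, (1.6) gives, at all times,

$$|X-Y|^2\le\epsilon^2r^2/2+2rV\|g\|_\nu\le r^2/16.$$

Since $\int_Ag\ge1$ and $\gamma(1)\le\exp(-1/2)$, the values of $Y$ at the endpoints of $A$ are more than $3r/4$ apart. Hence $r/4\le\int_A|v|\le V$, a contradiction. □

### 2.3. Strong Convergence Results

**Theorem 2.2.** *Let $(\lambda,\alpha)$ and $(\lambda',\alpha')$ satisfy $\bar\alpha,\bar\alpha'<1/3$, and let $\mu$ and $\nu$ be their effective stepsizes.*

1. *If $\mathcal D(\mu)=\mathcal D(\nu)$, then $\mathcal S(\lambda,\alpha)=\mathcal S(\lambda',\alpha')$.*

2. *If $\mathcal D(\mu)\ne\mathcal D(\nu)$ and $\dim\mathcal H=\infty$, neither class contains the other. More precisely, for each of the two methods there is a monotone Lipschitz map $T:\mathcal H\to\mathcal H$ with $S=\{0\}$ such that all runs of this method converge strongly, while an exact run of the other, started with $x_0=x_1$, converges only weakly.*

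*Proof of part 1.* By Theorem 2.1 and symmetry, it is enough to show that $T\notin\mathcal S(\nu)$ implies $T\notin\mathcal S(\mu)$.

Let $Y$ interpolate a $\nu$-orbit staying at a positive distance from $S$, and let $w=-Y'$. Extended to the left by its first value, $|w|$ belongs to $\mathcal D(\nu)=\mathcal D(\mu)$.

Let $\theta$ be a large node of $\mu$, and let $x$ be the value of $Y$ at the first node of $\nu$ strictly after $\theta$. Then $w(\theta)\in Tx$. Let $X$ interpolate the $\mu$-orbit started from $x$ at time $\theta$, so that $|v|\le|w(\theta)|$. Define two profiles $\phi$ and $\psi$, both equal to $|w(\theta)|$ before $\theta$, and equal to $|v|$ and $|w|$ respectively from $\theta$ on. By (1.6) and the Cauchy–Schwarz inequality,

$$\sup_{t\ge\theta}|X-Y|^2\le|x-Y(\theta)|^2+2\|\phi\|_\mu\|\psi\|_\mu+2\|\phi\|_\nu\|\psi\|_\nu. \tag{2.11}$$

Let $\theta\to\infty$. Then $|x-Y(\theta)|\to0$ by (1.5). Both norms of $\psi=\min\{|w|,|w(\theta)|\}$ tend to zero by dominated convergence. Furthermore, $\|\phi\|_\mu\le\|\psi\|_\mu+\operatorname{dist}(x,S)$ stays bounded, and so does $\|\phi\|_\nu$ by Lemma 2.1(2).

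The right side of (2.11) therefore tends to zero. For large $\theta$, $X$ cannot converge strongly to a point of $S$.

*Proof of part 2.* We may assume $\mathcal D(\mu)\not\subset\mathcal D(\nu)$. We chain gates acting on separated time scales, in the manner of Baillon [5]. The alternation of small rotations and absorptions in Step 3 is borrowed from the interaction-free measurement of Kwiat et al. [15].

*Step 1: chaining gates.* Start with a plane $H_0$, $T_0=0$ and $k_0=1$. At stage $n\ge1$ we take a gate $G_n$ and identify its input with a unit vector $e\in H_{n-1}$. We adjoin the rest of its space orthogonally to $H_{n-1}$, obtaining $H_n$. The gate acts on any larger space through the orthogonal projection onto its own.

Put $T_n=T_{n-1}+G_n$, and let $Z_n$ be the zero set of $T_n$ in $H_n$. Pairing $T_nx$ with $x$ shows that a zero of $T_n$ is a zero of each gate. Hence

$$Z_n=(Z_{n-1}\cap e^\perp)+\mathbb R_+e'. \tag{2.12}$$

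Let $\Theta_n$ be the larger of the nodes of $\mu$ and $\nu$ with index $k_n$. The gate $G_n$ is a wire, a switch or a sink, with parameter $\epsilon\le2^{-n}/(1+\Theta_{n-1})$.

We then choose $k_n>k_{n-1}$ with the following property, for both $\mu$ and $\nu$: every orbit of $T_n$ lying at index $k_{n-1}$ in the ball of radius $n$ of $H_n$ is within $2^{-n}$ of its limit at index $k_n$. This is possible because pointwise convergence of nonexpansive maps is uniform on compact sets.

The map $T=\sum G_n$ is monotone and $1$-Lipschitz on the completion of $\bigcup H_n$, and $T0=0$. It is enough to work in this space: we embed it in $\mathcal H$ and let $T$ act as the identity on its orthogonal complement.

We have $|(T-T_n)x|\le2^{-n}|x|/(1+\Theta_n)$. As resolvents are nonexpansive, orbits $u$ of $T$ and $\tilde u$ of $T_n$, started from the same point $x$ at the same index, satisfy

$$|u_k-\tilde u_k|\le2^{-n}|x|\qquad(k\le k_n). \tag{2.13}$$

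Since also $\operatorname{dist}(x,H_n)\to0$, every $\mu$-orbit and every $\nu$-orbit of $T$ satisfies

$$\operatorname{dist}(u_{k_n},Z_n)\to0. \tag{2.14}$$

Fix one of the two stepsize sequences, and let $\Phi_n$ be the nonexpansive map $u_{k_{n-1}}\mapsto u_{k_n}$ for $T$. Consider $x=y+re$ with $y\perp e$, $|x|\le n$ and $[y,x]\subset Z_{n-1}$. Unless $G_n$ is a sink, assume $r\ge0$. We claim that

$$|\Phi_n(x)-(y+r'e')|\le4n2^{-n}, \tag{2.15}$$

where $r'=0$ for a sink, $r'=R_\nu(r)$ for a switch with stepsizes $\nu$, and $r'=r$ otherwise.

Indeed, add $y$ to the orbit of $G_n$ started from $re$ at index $k_{n-1}$. The projection of this sequence onto $H_{n-1}$ stays in $[y,x]$, so the sequence is an orbit of $T_n$. An orbit of $G_n$ started from $re$ at index $1$ moves by at most $2^{-n}|r|$ before index $k_{n-1}$. The late start therefore changes the limit by at most that amount. Lemma 2.2, the choice of $k_n$ and (2.13) now give (2.15).

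We call $y+r'e'$ the *ideal image* of $x$. Its norm is at most $|x|$. Since the $\Phi_n$ are nonexpansive, the errors in (2.15) add up over consecutive stages.

*Step 2: rounds.* We group the gates in rounds of three. At the start of a round, the zero set lies in a plane identified with $\mathbb C$ and equals the quadrant $W=\{|\arg\zeta|\le\pi/4\}$. The only exception is the first round, where it is the whole plane.

A round of angle $\omega$, $|\omega|\le\pi/8$, uses $a=\exp(-i\omega)$ and consists of:

- a switch or a sink, with input $ia$ and output $o_1$;
- a wire with input $(a-o_1)/\sqrt2$ and output $o_2$;
- a wire with input $(a+o_1)/\sqrt2$ and output $o_3$.

By (2.12), the successive zero sets are

$$\mathbb R_+a+\mathbb R_+o_1,\qquad\mathbb R_+(a+o_1)+\mathbb R_+o_2,\qquad\mathbb R_+o_2+\mathbb R_+o_3,$$

with $\mathbb Ra$ in place of $\mathbb R_+a$ in the first round. We identify $(o_2+o_3)/\sqrt2$ with $1$ and $(o_3-o_2)/\sqrt2$ with $i$, so that the last set is again $W$.

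Let $\zeta\in W$ and write $\exp(i\omega)\zeta=\xi+ir$. If the first gate is a switch, assume $0\le r\le\xi$. The successive ideal images of $\zeta$ are

$$\xi a+r'o_1,\qquad\frac{\xi+r'}2(a+o_1)+\frac{\xi-r'}{\sqrt2}o_2,\qquad\xi+ir'.$$

Since $0\le r'\le\xi$, each segment required for (2.15) lies in the corresponding zero set. Ideally, then, a round rotates by $\omega$ and replaces the imaginary part $r$ by $r'$.

*Step 3: blocks.* Fix $\sigma\in\{0,\pi/8\}$. Block $j$ consists of $2^j$ switch rounds of angle $\omega=2^{-j}\pi/8$, followed by one sink round of angle $-\sigma$.

Follow the ideal images of a real $\rho\ge0$. During the switch rounds their arguments stay in $[0,\pi/8]$, so Step 2 applies.

With stepsizes $\mu$, the switch rounds lead to $\rho\exp(i\pi/8)$.

With stepsizes $\nu$, each rotation adds at most $\rho\omega$ to the imaginary part, and each switch multiplies it by at most $\kappa$. It therefore never exceeds $\rho\omega/(1-\kappa)$. The squared modulus loses at most $2^j\rho^2\omega^2/(1-\kappa)^2$ in total. So the switch rounds lead to $\rho+O(2^{-j}\rho)$.

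Let $B_j$ be the composition of the maps $\Phi_n$ in block $j$, and let $a_j$ be the vector identified with $1$ at its end. For every bounded range of $\rho\ge0$ there is a summable sequence $\beta_j$ such that, for large $j$,

$$|B_j(\rho a_{j-1})-c\rho a_j|\le\beta_j,\qquad c=\begin{cases}\cos(\pi/8-\sigma)&\text{for }\mu,\\ \cos\sigma&\text{for }\nu.\end{cases} \tag{2.16}$$

Thus $c=\cos(\pi/8)$ for one stepsize sequence and $c=1$ for the other. The choice of $\sigma$ decides which is which.

*Step 4: conclusion.* Consider any orbit for the sequence with $c=\cos(\pi/8)$. By (2.14), it is within $o(1)$ of $W$ just before the sink round of block $j$. By Step 2, it equals $\rho_ja_j+o(1)$ at the end of the block, with $\rho_j\ge0$ bounded. By (2.16), the limit $l$ of the nonincreasing sequence $|u_k|$ satisfies $l=l\cos(\pi/8)$.

So all these orbits converge strongly to $0$, and in particular $S=\{0\}$. By Theorem 2.1, all runs of the corresponding method converge strongly.

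For the sequence with $c=1$, start an orbit at $u_1=a_j$. If stage $n$ ends block $j$, then $T_na_j=0$, so $|u_{k_n}-a_j|\le2^{-n}$ by (2.13). Then (2.16) gives

$$\inf_k|u_k|\ge1-2^{-n}-\sum_{j'>j}\beta_{j'},$$

which tends to $1$ as $j\to\infty$. By (1.5), the quantity $V_1$ in (2.9) tends to zero. Hence, for large $j$, the exact run with $x_0=x_1=a_j$ stays away from $0$. It converges weakly to $0$ by [16, Theorem 2.1]. □

We can now answer the question of the introduction.

**Theorem 2.3.**

1. *If (1.4) holds, then $\mathcal S(\lambda)\subset\mathcal S(\lambda,\alpha)$ whenever $\bar\alpha<1$, with equality when $\bar\alpha<1/3$.*

2. *If (1.4) fails, $\dim\mathcal H=\infty$, $\inf\alpha_k>0$ and $\bar\alpha<1/3$, then each of $\mathcal S(\lambda)$ and $\mathcal S(\lambda,\alpha)$ contains a Lipschitz operator that the other does not.*

*Proof.* Put $b=1/(1-\bar\alpha)$ and $c=1+\inf\alpha_k$. The effective stepsizes satisfy $c\lambda_k\le\mu_k\le b\lambda_k$. So the piecewise affine map sending the nodes of $\lambda$ to those of $\mu$ has slopes in $[c,b]$. Changing variables, we get for every nonincreasing $g\ge0$

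$$\|g(b\,\cdot)\|_\lambda\le\|g\|_\mu\le b\|g(c\,\cdot)\|_\lambda\le b\|g\|_\lambda. \tag{2.17}$$

Let $t_k$ and $I_k$ refer to $\lambda$. The part of $I_k$ outside the $k$-th interval of $\mu$ lies in $I_k\cap[0,bt_k]$, where $g\le g(t_k)$. Moreover,

$$\sum_{t_k\le\theta}|I_k\cap[0,bt_k]|^2\le Q_\lambda(b\theta).$$

Since $g(t_k)>y$ implies $t_k\le\theta_g(y)$, it follows that

$$\|g\|_\lambda\le\|g\|_\mu+\Big(\int_0^\infty2y\,Q_\lambda(b\,\theta_g(y))\,dy\Big)^{1/2}. \tag{2.18}$$

Assume (1.4). Iterating it and using (2.17), we find $Q_\lambda(b\theta)\le CQ_\lambda(\theta/b)\le CQ_\mu(\theta)$. Then (2.10), (2.17) and (2.18) give $\mathcal D(\lambda)=\mathcal D(\mu)$. Theorem 2.2, applied without inertia, yields $\mathcal S(\lambda)=\mathcal S(\mu)$. Part 1 follows from Theorem 2.1.

Conversely, suppose that $c>1$ and $\mathcal D(\lambda)=\mathcal D(\mu)$. By Lemma 2.1(2) and (2.17),

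$$Q_\lambda(c\theta)\le CQ_\mu(c\theta)\le Cb^2Q_\lambda(\theta),$$

and iterating gives (1.4). So under the assumptions of part 2 we have $\mathcal D(\lambda)\ne\mathcal D(\mu)$, and Theorem 2.2 applies. □

Let $\mathcal S(\mathbf 1)$ be the class of operators for which $(J^T_1)^nx$ converges strongly for every $x$.

**Corollary 2.1.** *Let $\dim\mathcal H=\infty$ and $\bar\alpha<1/3$. Then $\mathcal S(\lambda,\alpha)=\mathcal S(\mathbf 1)$ if and only if*

$$\sup_n\frac{\lambda_1^2+\dots+\lambda_n^2}{\lambda_1+\dots+\lambda_n}<+\infty. \tag{2.19}$$

*Otherwise neither class contains the other. Under (2.19), the inclusion $\mathcal S(\mathbf 1)\subset\mathcal S(\lambda,\alpha)$ holds for every $\bar\alpha<1$.*

*Proof.* Condition (2.19) is unchanged when $\lambda$ is replaced by $\mu$. It implies $\sum_k\mu_k|I_k\cap[0,\theta]|\le C\theta$ at the nodes of $\mu$, hence for all $\theta$ by interpolation. Integrating over the level sets of $g$, we obtain

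$$\|g\|_\mu^2\le\sum_k\mu_k\int_{I_k}g^2\le C\int g^2.$$

In view of (2.10), $\mathcal D(\mu)$ and $\mathcal D(\mathbf 1)$ then both consist of the square integrable profiles. Conversely, $\mathcal D(\mu)=\mathcal D(\mathbf 1)$ gives $Q_\mu(t)\le CQ_{\mathbf 1}(t)\le Ct$, which at the nodes is (2.19). Theorems 2.1 and 2.2 conclude the proof. □

**Remark 2.1.** 1. Under (2.19), and in particular for bounded stepsizes, every condition ensuring strong convergence of all the sequences $(J^T_1)^nx$ carries over to (1.2)–(1.3). An example is oddness of $T$, since the iterates of an odd firmly nonexpansive map on $\mathcal H$ converge strongly [9].

2. The bound $\bar\alpha<1/3$, familiar from [1], is used only to produce runs close to a given orbit. For general operators and $1/3\le\bar\alpha<1$, we claim only the inclusions stated above.

## 3. Convex Minimization

Let now $T=\partial f$, where $f$ is proper, convex and lower semicontinuous, and attains its minimum. Here condition (1.4) is not needed. The comparison of orbits below is close in spirit to Güler's comparison with the gradient flow [14].

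**Theorem 3.1.** *Let the stepsizes $\lambda_k\ge\underline\lambda$ be arbitrary and let $\bar\alpha<1$. If $\partial f\in\mathcal S(\lambda)$, then $\partial f\in\mathcal S(\lambda,\alpha)$. The converse holds if $\bar\alpha<1/3$, and also if $\{\lambda_k\}$ is bounded and nondecreasing.*

*Proof.* Consider an orbit, with any stepsizes, started from $x$ at time $\theta$. Let $p\in S$. The subgradient inequality at $u_{k+1}$, tested at $u_k$ and at $p$, shows that

$$(t_k-\theta)\big(f(u_k)-\min f\big)+\tfrac12|u_k-p|^2$$

decreases at step $k$ by at least $\int_{I_k}(t-\theta)|v|^2dt$. The first term is read as $0$ at the starting index. Hence $f(u_k)\to\min f$ and

$$\int_\theta^\infty(t-\theta)|v|^2dt\le\tfrac12\operatorname{dist}(x,S)^2. \tag{3.20}$$

Since $Q_\lambda(t)\le t^2$, relations (2.17) and (2.18) give

$$b^{-1}\|g\|_\mu\le\|g\|_\lambda\le\|g\|_\mu+b\Big(2\int_0^\infty t\,g(t)^2dt\Big)^{1/2}. \tag{3.21}$$

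We repeat the proof of Theorem 2.2(1) for the pair $\lambda,\mu$, taken in either order. Its hypothesis was used in two places: to show that both norms of $|w|$ are finite, and that both norms of $\phi$ stay bounded.

The first fact follows from (3.21), because $\int t|w|^2dt<+\infty$ by (3.20). For the second, we split the integral at $2\theta$ and use (3.20):

$$\int_0^\infty t\phi^2dt\le2\theta^2|w(\theta)|^2+\operatorname{dist}(x,S)^2\le4\int_0^\infty t|w|^2dt+\operatorname{dist}(x,S)^2.$$

This is bounded independently of $\theta$, so (3.21) applies again. Thus $\partial f\in\mathcal S(\lambda)$ if and only if $\partial f\in\mathcal S(\mu)$. Theorem 2.1 gives the first assertion, and the converse for $\bar\alpha<1/3$.

Finally, let $\lambda_k\uparrow\lambda_\infty<+\infty$. Take a $\mu$-orbit staying at a positive distance from $S$, and start (1.2) at $x_{m-1}=x_m=u_m$ with $\varepsilon_k\equiv0$. By convexity,

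$$f(x_{k+1})-f(x_k)\le\frac{\langle\alpha_kd_k-d_{k+1},d_{k+1}\rangle}{\lambda_k}\le\frac{\bar\alpha^2|d_k|^2-|d_{k+1}|^2}{2\lambda_k}.$$

Summing, and using the monotonicity of $\{\lambda_k\}$, we obtain

$$(1-\bar\alpha^2)D_n^2\le2\lambda_\infty\big(f(u_m)-\min f\big).$$

So $\{x_k\}$ is a run. Inequality (2.8) is valid for every $\bar\alpha<1$ and gives $|x_n-u_n|\le2sD_n$. This bound tends to zero as $m\to\infty$, uniformly in $n$. For large $m$ the run therefore stays at a positive distance from $S$. □

We end with some stepsize rules, in an infinite-dimensional space and with a constant inertia in $]0,1/3[$.

**Example 1.** *Polynomial stepsizes.* For $\lambda_k=k^p$ with $p\ge0$, the function $Q_\lambda(t)$ is of order $t^{(2p+1)/(p+1)}$ at infinity. So (1.4) holds and $\mathcal S(\lambda,\alpha)=\mathcal S(\lambda)$. By Lemma 2.1(2) and Theorem 2.2, the classes obtained for different values of $p$ are pairwise incomparable. In particular, for some Lipschitz monotone operator the proximal method always converges strongly with $\lambda_k=1$, but not with $\lambda_k=k$.

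**Example 2.** *Stepsizes increased in stages.* Round $k$ down to a factorial, that is, let $\lambda_k=j!$ for $j!\le k<(j+1)!$. These stepsizes are nondecreasing, as in [16, Theorem 2.2]. At the node $t$ of index $j!$, with $j$ large,

$$Q_\lambda(t)\le(j-1)!\,t,\qquad Q_\lambda(2t)\ge j!\,t/2.$$

So (1.4) fails. However small the inertia, it destroys strong convergence for one Lipschitz monotone operator and creates it for another. By Theorem 3.1, neither operator can be a subdifferential.
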